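# Robust Contextual Linear Bandits with Non-Gaussian Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust contextual linear bandit adds one random effect per arm to a shared linear model. Its estimator uses only the mean and variance of the effects, while its regret bounds assume that they are Gaussian. We ask whether the shape of their distribution matters, and determine exactly how much. Every bounded distribution with the correct mean and variance has an explicit constant $D>0$ such that, with $K\to\infty$ arms, the critical confidence radius is $\sqrt{KD}$. As a result, RoLinUCB and RoLinTS have linear Bayes regret under worst-case contexts until round $\exp((1+o(1))KD/2)$, and recover at that point. As the noise grows, $D/2$ converges to the Kullback–Leibler divergence of the effects from the Gaussian. Failure for exponentially many rounds occurs even on a fixed sequence of scalar contexts with three values. No common inflation of the confidence intervals restores the original regret rate, but inflating only their shared part does when the context dimension is fixed.

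## 1 Introduction

Zhu and Kveton (2022) proposed the *robust contextual linear bandit*, where arm $i$ has mean reward $x_{i,t}^\top\theta+v_i$ in round $t$. The parameter $\theta\in\mathbb R^d$ is shared by the $K$ arms, and the random effect $v_i$ absorbs what the context misses. They designed two algorithms, RoLinUCB and RoLinTS, and gave a $\tilde O(\sqrt{(d+K)n})$ bound on the $n$-round Bayes regret when all distributions are Gaussian.

The Gaussian assumption on $v_i$ looks like a convenience. The model specifies the effects by two moments. For a fixed design, the estimator is the best linear predictor and its error formula is exact for any distribution with those moments. The assumption is also hard to justify, because $v_i$ stands for the part of the reward that nobody modeled. So it is natural to ask whether these algorithms are robust to the distribution of the effects.

They are not. When $v_i$ is not Gaussian, the next residual of arm $i$ is slightly predictable from its past rewards. This is harmless for one arm. However, $\theta$ is estimated from all arms, and a context that correlates with the predictable part adds up $K$ small biases. The correlation can come from features that summarize past rewards, or merely from the order in which the algorithm pulls the arms.

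Our contributions are as follows. First, we identify a constant $D$ that measures the predictable part, and show that no context rule pushes the prediction error beyond $(1+o(1))\sqrt{KD}$ nominal standard deviations (Section 4). Second, we prove that this radius is the exact threshold for linear regret (Theorem 2), which gives the exact exponential rate of the recovery horizon (Corollary 1). Third, we show that contexts fixed in advance suffice for exponentially long failure (Theorem 3). Finally, we show that tuning cannot repair RoLinUCB, while a small change to its index does (Theorem 4).

## 2 Related Work

The closest work is Hamidi and Bayati (2020a). They showed that linear Thompson sampling can have linear Bayes regret for a number of rounds exponential in the dimension. In their examples, the algorithm uses a wrong prior mean, prior covariance, or noise variance. We borrow their plan of accumulating small selection biases and then offering an underestimated action. In our setting, the first two moments are correct, and any fixed number of higher moments can be correct too. We also find the constant in the exponent and prove a matching positive result.

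Russo and Van Roy (2014) and Simchowitz et al. (2021) bounded the cost of a wrong prior through a density ratio and total variation, respectively. For $K$ independent effects, the first is at least exponential in $K$ and the second tends to one. The refined Bayes regret bounds of Zhu, Duchi, and Van Roy (2026) concern the well-specified model. Das and Sinha (2024) analyzed shared and arm-specific parameters under a diversity condition, with radii of order at least $\sqrt K$.

Adaptive designs are known to bias least squares (Lai and Wei, 1982; Khamaru et al., 2021; Lattimore, 2023), even in a single coordinate (Lin et al., 2023). These results concern worst-case parameters and do not separate Gaussian effects from others. Our feedback rule (10) is modeled on the example of Lai and Wei, with their unobservable average noise replaced by a function of observed rewards. The accumulation of bias over many units is familiar in dynamic panel models (Nickell, 1981).

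## 3 Setting

We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. In round $t\in[n]$, the agent sees contexts $x_{i,t}\in\mathbb R^d$ with $\|x_{i,t}\|\le1$, pulls arm $I_t\in[K]$, and receives $r_t=\mu_{I_t,t}+\epsilon_t$. Here

$$
\mu_{i,t}=x_{i,t}^\top\theta+v_i,\qquad \theta\sim\mathcal N(0,\lambda^{-1}I_d),\qquad v_i\sim P_v,\qquad \epsilon_t\sim\mathcal N(0,\sigma^2),
$$

and all draws are independent. The distribution $P_v$ has mean zero, variance $\sigma_0^2>0$, and support in $[-B,B]$. The agent knows $\lambda$, $\sigma$, and $\sigma_0$. Since the effects are bounded, heavy tails play no role below.

A *context rule* chooses the contexts of round $t$ as a function of past contexts, pulled arms, and rewards. It does not see $\theta$ or $v_i$. We define

$$
\mathrm{Reg}(n)=\sum_{t=1}^n\big(\max_i\mu_{i,t}-\mu_{I_t,t}\big),\qquad R(n)=\mathbb E[\mathrm{Reg}(n)],
$$

and let $R^*(n)$ be the supremum of the Bayes regret $R(n)$ over context rules.

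All limits are as $K\to\infty$ with $P_v,\sigma,\lambda$ fixed. The horizon $n\ge3K$, the dimension, the tuning, and the context rule may depend on $K$. *With high probability* (w.h.p.) means with probability tending to one. Positive constants $c,C$ do not depend on $K,n,d$ and may change between lines.

## 4 Estimation

Section 4.1 rewrites the estimator of Zhu and Kveton (2022) in terms of innovations. Section 4.2 defines $D$, and Section 4.3 shows that it controls the prediction error.

### 4.1 Estimator and Its Innovations

For $k\ge0$, let

$$
w_k=\frac{k\sigma_0^2}{\sigma^2+k\sigma_0^2},\qquad p_k=\sigma_0^2(1-w_k)\asymp\frac1{k+1},\qquad s_k^2=\sigma^2+p_k .
$$

Suppose that arm $i$ has $k=n_{i,t}$ pulls before round $t$, with context matrix $X_{i,t}$ and reward vector $\mathbf r_{i,t}$. Their averages $\bar x_{i,t}$ and $\bar r_{i,t}$ are zero when $k=0$. Let $V_{i,t}=\sigma_0^2\mathbf 1\mathbf 1^\top+\sigma^2I_k$ and $\tilde x_{i,t}=x_{i,t}-w_k\bar x_{i,t}$. The estimator is

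$$
M_t=\lambda I_d+\sum_iX_{i,t}^\top V_{i,t}^{-1}X_{i,t},\qquad \hat\theta_t=M_t^{-1}\sum_iX_{i,t}^\top V_{i,t}^{-1}\mathbf r_{i,t},
$$

$$
\hat\mu_{i,t}=w_k\bar r_{i,t}+\tilde x_{i,t}^\top\hat\theta_t,\qquad \tau_{i,t}^2=p_k+\|\tilde x_{i,t}\|^2_{M_t^{-1}} .
$$

We may draw the noise of each arm in advance. Let $u_{i,j}$ be $v_i$ plus the noise in the $j$-th pull of arm $i$, and $\bar u_{i,k}$ be the average of the first $k$ of these *residuals*. Define

$$
y_{i,k}=w_k\bar u_{i,k},\qquad e_{i,k}=(u_{i,k+1}-y_{i,k})/s_k,
$$

with $y_{i,0}=0$. The variable $y_{i,k}$ is the best linear predictor of both $v_i$ and $u_{i,k+1}$. So the *innovations* $e_{i,0},e_{i,1},\dots$ are uncorrelated with unit variance, and the triangular matrix $\Psi$ that maps residuals to innovations satisfies $\Psi^\top\Psi=V_{i,t}^{-1}$.

For $k=n_{I_t,t}$, put $h_t=\tilde x_{I_t,t}/s_k$ and $e_t=e_{I_t,k}$. Applying $\Psi$ to the contexts and residuals of each arm gives

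$$
M_t=\lambda I_d+\sum_{\ell<t}h_\ell h_\ell^\top,\qquad M_t(\hat\theta_t-\theta)=S_t-\lambda\theta,\qquad S_t=\sum_{\ell<t}h_\ell e_\ell . \tag{1}
$$

Direct substitution also gives

$$
\hat\mu_{i,t}-\mu_{i,t}=(y_{i,n_{i,t}}-v_i)+\tilde x_{i,t}^\top(\hat\theta_t-\theta). \tag{2}
$$

We use four standard facts. First, let $\Gamma=\log K+\log\log n$. The Gaussian maximal inequality on dyadic blocks of $k$ and a union bound show that w.h.p.

$$
|y_{i,k}-v_i|\le C\sqrt{p_k\Gamma}\qquad\text{for all } i\in[K],\ 0\le k\le n. \tag{3}
$$

With $\log n$ in place of $\Gamma$, this holds with probability at least $1-n^{-2}$.

Second, (1) implies that for any real numbers $c_\ell$,

$$
\Big\|\sum_{\ell<t}h_\ell c_\ell\Big\|^2_{M_t^{-1}}\le\sum_{\ell<t}c_\ell^2 . \tag{4}
$$

Third, since $\|h_t\|\le2/\sigma$, harmonic sums and the elliptical potential lemma give

$$
\sum_{t\le n}p_{n_{I_t,t}}\le CK\log n,\qquad \sum_{t\le n}\|\tilde x_{I_t,t}\|^2_{M_t^{-1}}\le Cd\log n . \tag{5}
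$$

The fourth fact is Theorem 1 of Abbasi-Yadkori et al. (2011). Let $h_t$ be any predictable vectors, $\xi_t$ be conditionally $\varsigma$-sub-Gaussian martingale differences, $A\succ0$, and $A_t=A+\sum_{\ell<t}h_\ell h_\ell^\top$. With probability at least $1-\nu$, for all $t$,

$$
\Big\|\sum_{\ell<t}h_\ell\xi_\ell\Big\|^2_{A_t^{-1}}\le\varsigma^2\Big(\log\frac{\det A_t}{\det A}+2\log\frac1\nu\Big). \tag{6}
$$

### 4.2 Predictable Part of the Innovations

The innovations are uncorrelated, but they are not martingale differences. For $k\ge1$, the mean of $e_{i,k}$ given $u_{i,1},\dots,u_{i,k}$ is $m_k(\bar u_{i,k})$, where

$$
m_k(u)=\frac{\mathbb E[v_i\mid\bar u_{i,k}=u]-w_ku}{s_k}.
$$

We set $m_0=0$ and define

$$
D=\sum_{k\ge1}D_k,\qquad D_k=\mathbb E[m_k(\bar u_{i,k})^2]=\frac{p_k-\mathbb E[\operatorname{Var}(v_i\mid\bar u_{i,k})]}{\sigma^2+p_k}. \tag{7}
$$

Thus $D$ is the advantage of the best predictor over the best linear predictor, summed over all pulls of one arm. It would be zero for Gaussian effects.

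**Lemma 1.** *Let $\mathrm{KL}=\mathrm{KL}(P_v\,\|\,\mathcal N(0,\sigma_0^2))$ and $\rho=\sigma_0^2/\sigma^2$. Then*

$$
0<D\le2\,\mathrm{KL}\le(1+\rho)D+\rho .
$$

*In particular, $D$ is finite exactly when $\mathrm{KL}$ is, and $D\to2\,\mathrm{KL}$ as $\sigma\to\infty$.*

*Proof.* The posterior mean lies in $[-B,B]$ while $w_1u_{i,1}$ is unbounded, so $D_1>0$.

Let $\kappa_k$ be the expected KL divergence of the law of $u_{i,k+1}$ given $u_{i,1},\dots,u_{i,k}$ from $\mathcal N(y_{i,k},s_k^2)$, which is that law under Gaussian effects. The chain rule and data processing give

$$
\sum_{k\ge0}\kappa_k\le\mathrm{KL}. \tag{8}
$$

A distribution with mean $y'$ has divergence at least $(y'-y)^2/(2s^2)$ from $\mathcal N(y,s^2)$. Hence $D_k\le2\kappa_k$.

For the last inequality, let $\mathrm{mmse}(q)$ be the minimum mean squared error of estimating $v_i$ from $\sqrt q\,v_i+\mathcal N(0,1)$. Guo et al. (2005) proved, for any distribution with finite variance, that

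$$
2\,\mathrm{KL}=\int_0^\infty\Big(\frac{\sigma_0^2}{1+q\sigma_0^2}-\mathrm{mmse}(q)\Big)dq .
$$

Both terms of the integrand are non-increasing. So on $[(k-1)/\sigma^2,k/\sigma^2]$, it is at most $p_{k-1}-\mathrm{mmse}(k/\sigma^2)=p_{k-1}-p_k+s_k^2D_k$. Summing over $k\ge1$ finishes the proof. ∎

### 4.3 Worst-Case Prediction Error

**Theorem 1.** *Let $D<\infty$ and $d\log K+\log\log n=o(K)$. For any algorithm, context rule, and fixed $\delta>0$, w.h.p.*

$$
|\hat\mu_{i,t}-\mu_{i,t}|\le(\sqrt D+\delta)\sqrt K\,\tau_{i,t}\qquad\text{for all } i\in[K],\ t\in[n].
$$

The proof is in Appendix A. A direct use of (6) would add a term of order $\sqrt{d\log n}$, which spoils the constant at the exponential horizons that interest us. We avoid it by a change of measure that exploits the prior on $\theta$.

## 5 Algorithms

Both algorithms pull $I_t\in\arg\max_iU_{i,t}$, where

$$
U_{i,t}=\hat\mu_{i,t}+a\,\tau_{i,t}\,\zeta_{i,t}.
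$$

RoLinUCB has $\zeta_{i,t}=\sqrt{2\log n}$. In RoLinTS, $\zeta_{i,t}$ is a fresh standard normal variable. The original algorithms use $a=1$, and we allow any inflation $a\ge1$. We call $\alpha=a\sqrt{2\log n}$ the *radius*.

The pseudo-code of RoLinTS samples each arm separately, while its analysis samples the joint Gaussian posterior. In the joint version, $\tau_{i,t}\zeta_{i,t}=\sqrt{p_{n_{i,t}}}\,\zeta'_{i,t}+\tilde x_{i,t}^\top M_t^{-1/2}\zeta'_{0,t}$, where all $\zeta'$ are independent and standard normal. Our results hold for both versions.

We also study a *split index*, which has the same computational cost:

$$
U_{i,t}=\hat\mu_{i,t}+\alpha_v\sqrt{p_{n_{i,t}}}+\alpha_\theta\|\tilde x_{i,t}\|_{M_t^{-1}}. \tag{9}
$$

## 6 Regret Analysis

Our main result is that the critical radius is $\sqrt{KD}$.

**Theorem 2.** *Consider RoLinUCB with $n\ge K^3$, or RoLinTS with $\log n/\log K\to\infty$.*

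*(a) If $\limsup\alpha^2/K<D$, then $\liminf R^*(n)/n\ge(8\pi\lambda)^{-1/2}$ for any $d\ge1$.*

*(b) Let $\liminf\alpha^2/K>D$ and $d\log K+\log\log n=o(K)$. Then for any context rule, w.h.p., $\mathrm{Reg}(n)\le C\alpha\sqrt{Kn\log n}$ for RoLinUCB and $\mathrm{Reg}(n)\le\alpha\sqrt K\,n^{1-c}$ for RoLinTS. Here $c$ depends on $\liminf\alpha^2/(KD)$.*

The rule behind (a) reacts to rewards. At the price of a smaller constant, this is unnecessary.

**Theorem 3.** *There are $c_0>0$ and $\beta\in(0,1/3]$ with the following property. Let $d=1$, $T=K+\lfloor\beta K\rfloor$, and*

$$
x_{i,t}=\begin{cases}0,&t\le K,\\ -K^{-1/2},&K<t\le T,\\ -\mathbb 1\{i\ne1\},&t>T.\end{cases}
$$

*Consider RoLinUCB, or RoLinTS with $a=1$. If $\alpha^2\le c_0K$, then w.h.p. arm 1 is pulled in all rounds $T<t\le n$, and $\liminf R(n)/n\ge(8\pi\lambda)^{-1/2}$.*

Together, the theorems locate the horizon at which the original algorithms recover.

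**Corollary 1.** *Fix $d$ and consider either algorithm with $a=1$.*

- *If $b<D/2$, then for all large $K$, $R^*(n)\ge cn$ at every horizon $3K\le n\le e^{bK}$.*
- *If $b>D/2$, $n\ge e^{bK}$, and $\log\log n=o(K)$, then $R^*(n)=o(n)$.*

*Proof.* Here $\alpha^2=2\log n$. The first claim is Theorem 3 for $n\le e^{c_0K/2}$ and Theorem 2(a) for larger $n$. The second follows from Theorem 2(b) and $\mathrm{Reg}(n)/n\le2B+2\|\theta\|$. ∎

The last theorem compares two possible repairs.

**Theorem 4.** *(a) For all large $K$, all $a\ge1$, and all $CK\le n\le K^2$, RoLinUCB has $R(n)\ge cn$ on some fixed sequence of scalar contexts.*

*(b) There is $C'$, depending only on $B,\sigma,\sigma_0,\lambda$, such that the index (9) with $\alpha_v=C'\sqrt{\log n}$ and $\alpha_\theta=C'\sqrt{d+K}\log n$ satisfies $R^*(n)\le C\sqrt{d(d+K)n}\,\log^{3/2}n$.*

Theorems 3 and 4 are proved in Appendices B and C.

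### 6.1 Discussion

For fixed $d$, the Gaussian bound is sublinear once $n$ exceeds $K$ by logarithmic factors. For bounded effects, Corollary 1 replaces this horizon with $e^{KD/2}$. By Lemma 1, its growth per arm tends to $e^{\mathrm{KL}}$ as the noise grows. For uniform effects, this limit is $\sqrt{\pi e/6}\approx1.19$.

Matching more moments does not help. Gauss–Hermite quadrature gives finitely supported distributions that share any fixed number of moments with the Gaussian. They have $D=\infty$, so no radius of order $\sqrt K$ is enough.

The problem itself does not become harder. For fixed $d$, the split index has $\tilde O(\sqrt{Kn})$ regret for every bounded $P_v$. At $n=K^2$, this is $\tilde O(K^{3/2})$, while every inflation of RoLinUCB has worst-case regret $\Omega(K^2)$. The bias is confined to the $d$ shared directions, and a common radius pays for it in all $d+K$.

### 6.2 Proof of Theorem 2(a)

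All lower bounds use only the first context coordinate, so we take $d=1$. They also have $\alpha^2=O(K)$, which implies $\log n=O(K)$ and $\Gamma=O(\log K)$.

Let $\bar\alpha=\alpha$ for RoLinUCB and $\bar\alpha=a\sqrt{2\log(nK^2)}\le\sqrt3\,\alpha$ for RoLinTS. We work on the event that (3) holds, $|\theta|\le\sqrt{\log K}$, and $a|\zeta_{i,t}|\le\bar\alpha$ for all $i$ and $t$. It occurs w.h.p.

**Lemma 2.** *Fix $N\ge0$ and $M_0,\gamma,C_0>0$ with $\limsup\bar\alpha K^{-1/2}(2\sqrt{p_N}+M_0^{-1/2})<\gamma$. For large $K$, on the above event, arm 1 is pulled in any round $t$ where:*

1. *$x_{i,t}=-1$ for $i\ge2$, while $x_{1,t}$ and the contexts of all earlier pulls are at most $C_0/\sqrt K$ in absolute value;*
2. *every arm has at least $N$ pulls;*
3. *$\hat\theta_t\ge\gamma\sqrt K$ and $M_t\ge M_0$.*

*Proof.* We have $\tilde x_{1,t}=o(1)$ and $\tilde x_{i,t}=-1+o(1)$ for $i\ge2$. By (3), $|w_{n_{i,t}}\bar r_{i,t}|\le C\sqrt{\log K}$ for all arms. So for $i\ge2$,

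$$
U_{1,t}-U_{i,t}\ge(1-o(1))\gamma\sqrt K-C\sqrt{\log K}-\bar\alpha\big(2\sqrt{p_N}+M_0^{-1/2}+o(1)\big)>0.\qquad∎
$$

Each such round has regret at least $(v_2-v_1-\theta)_+-o(1)$. By Jensen's inequality, $\mathbb E(v_2-v_1-\theta)_+\ge\mathbb E(-\theta)_+=(2\pi\lambda)^{-1/2}$. Therefore, it suffices to make Lemma 2 apply in at least half of the rounds, w.h.p.

**Context rule.** For RoLinUCB, Theorem 3 covers $\alpha^2\le c_0K$, so we may assume the opposite. Then both algorithms have $\alpha^2/\log K\to\infty$ and $\bar\alpha/\alpha\to1$.

Let $g_k$ be $m_k$ clipped to $[-L_0,L_0]$ for $k\le N_0$, and $g_k=0$ for $k>N_0$. Each $g_k$ is Lipschitz, because the derivative of the posterior mean is $k/\sigma^2$ times the posterior variance. We choose the constants in three steps.

1. Take $L_0$ and $N_0$ so that $G=\sum_k\mathbb E[g_k(\bar u_{i,k})^2]$ exceeds $\limsup\alpha^2/K$. This is possible since $G\uparrow D$.
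2. Take $\eta$ so large that $\bar M=\lambda+\eta^2G$ satisfies $\eta G/\sqrt{\bar M}>\limsup\alpha/\sqrt K$.
3. Take $N>N_0$ so large that $\limsup\alpha K^{-1/2}(2\sqrt{p_N}+\bar M^{-1/2})<\eta G/\bar M$.

Until round $T=\lfloor n/2\rfloor$, an arm with $k$ pulls gets the context

$$
x_{i,t}=w_k\bar x_{i,t}+\frac{\eta s_k}{\sqrt K}\,g_k(\bar r_{i,t}). \tag{10}
$$

After round $T$, arm 1 keeps this rule and all other arms get $-1$. By induction on $k$, the contexts in (10) are at most $N_0\eta s_0L_0/\sqrt K$ in absolute value. A pull under (10) has $h_t=\eta g_k(\bar r_{i,t})/\sqrt K$, which is zero once $k>N_0$.

**Every arm is pulled $N$ times by round $T$.** W.h.p., for all $t\le T$,

$$
|S_t|\le\frac{\eta L_0}{\sqrt K}\sum_i\sum_{k\le N_0}|e_{i,k}|\le C\sqrt K .
$$

Then (1)–(3) give $|\hat\mu_{i,t}|\le C\sqrt{\log K}=o(\alpha)$ for all arms.

Fix $N'$ with $p_{N'}\le p_N/16$. Arms with at least $N'$ pulls have indices at most $(1/4+o(1))\alpha\sqrt{p_N}$. If arm $i$ has fewer than $N$ pulls and $a\zeta_{i,t}\ge\alpha/2$, its index is at least $(1/2-o(1))\alpha\sqrt{p_N}$. In that case, some arm with fewer than $N'$ pulls is pulled, and this can happen at most $KN'$ times.

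For RoLinUCB, $a\zeta_{i,t}\ge\alpha/2$ in every round. For RoLinTS, this holds independently over rounds with probability $n^{-1/4-o(1)}$. Since $n\ge K^3$, a Chernoff bound shows that w.h.p. it holds in more than $KN'$ rounds $t\le T$, for every $i$. So no arm has fewer than $N$ pulls after round $T$.

**The estimate is biased.** Under (10), $\bar r_{i,t}=\bar u_{i,k}+O(|\theta|/\sqrt K)$. All innovations with $k\le N_0$ have been used by round $T$. The Lipschitz property and the law of large numbers give

$$
\frac{S_{T+1}}{\sqrt K}=\eta\sum_{k\le N_0}\mathbb E[g_k(\bar u_{i,k})\,m_k(\bar u_{i,k})]+o_P(1)\ge\eta G-o_P(1),\qquad M_{T+1}=\bar M+o_P(1),
$$

where we used $g_km_k\ge g_k^2$. By (1), $\hat\theta_{T+1}\ge(\eta G/\bar M-o_P(1))\sqrt K$.

So Lemma 2 applies in round $T+1$, with $\gamma$ and $M_0$ slightly below $\eta G/\bar M$ and $\bar M$. A further pull of arm 1 has $h_t=0$ and changes neither $\hat\theta_t$ nor $M_t$. By induction, the lemma applies in all later rounds. ∎

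### 6.3 Proof of Theorem 2(b)

Fix $\chi\in(0,1)$ with $\chi^2\liminf\alpha^2/K>D$. Let $E_t$ be the event that $|\hat\mu_{i,t}-\mu_{i,t}|\le\chi\alpha\tau_{i,t}$ for all $i$. By Theorem 1, w.h.p. all $E_t$ occur. By (5), $\sum_t\tau_{I_t,t}^2\le CK\log n$. Let $\Delta_{i,t}=\max_j\mu_{j,t}-\mu_{i,t}$.

For RoLinUCB, $E_t$ implies $\Delta_{I_t,t}\le2\alpha\tau_{I_t,t}$, and the Cauchy–Schwarz inequality gives the claim.

For RoLinTS, we use a second-moment optimism argument in the style of Hamidi and Bayati (2020b). Let $F_t$ be the event that $a|\zeta_{i,t}|\le2\alpha$ for all $i$. It fails with conditional probability at most $n^{-3}$. Put $\omega_t=\min_i(\Delta_{i,t}+3\alpha\tau_{i,t})$. On $E_t\cap F_t$, we have $|U_{i,t}-\mu_{i,t}|\le3\alpha\tau_{i,t}$ for all $i$, and hence

$$
\Delta_{I_t,t}\le\omega_t+3\alpha\tau_{I_t,t}.
$$

Now condition on $\theta$, the effects, and the past, and suppose that $E_t$ occurs. With probability $n^{-\chi^2-o(1)}\ge n^{-\chi}$, the event $F_t$ occurs and the optimal arm has $a\zeta_{i,t}\ge\chi\alpha$. Then $U_{I_t,t}\ge\max_j\mu_{j,t}$, so $\Delta_{I_t,t}\le3\alpha\tau_{I_t,t}$ and $\omega_t\le6\alpha\tau_{I_t,t}$. It follows that

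$$
\mathbb E[\omega_t^2\mathbb 1\{E_t\}]\le36\alpha^2n^\chi\,\mathbb E[\tau^2_{I_t,t}].
$$

By Cauchy–Schwarz, $\mathbb E\sum_t\Delta_{I_t,t}\mathbb 1\{E_t\cap F_t\}\le C\alpha\sqrt{Kn^{1+\chi}\log n}$. Markov's inequality gives the claim for any $c<(1-\chi)/2$. ∎

## 7 Conclusions

The guarantees for robust contextual linear bandits depend on the effects being Gaussian, not only on their first two moments. For bounded effects, the constant $D$ in (7) determines both the critical radius and the exponential rate of the recovery horizon.

Several questions remain. Our thresholds are asymptotic in $K$ and concern worst-case contexts, so they do not predict behavior under i.i.d. contexts. For contexts fixed in advance, we show that the recovery horizon is exponential but do not find its rate. Finally, the split index has an extra factor $\sqrt d$. For fixed context sequences, the layered algorithm of Chu et al. (2011) avoids it.

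## A Proof of Theorem 1

By (2), (3), and $\Gamma=o(K)$, it suffices to show that

$$
\max_{t\le n}\|\hat\theta_t-\theta\|_{M_t}=\max_{t\le n}\|S_t-\lambda\theta\|_{M_t^{-1}}\le\sqrt{KD}+o_P(\sqrt K).
$$

Fix $\varepsilon>0$. By Lemma 1 and (8), there is $N$ with $\sum_{k\ge N}\kappa_k\le\varepsilon^2$. Call round $t$ *early* if $n_{I_t,t}<N$, and *late* otherwise.

We use the filtration generated by $\theta$, the history, and the current pulled arm. Contexts and pulls depend on the effects only through past rewards. So in this filtration, $v_i$ is distributed as its posterior given the residuals of arm $i$ revealed so far.

### A.1 Early Rounds

Write $e_t=m_k(\bar u_{I_t,k})+\xi_t$ with $k=n_{I_t,t}$. Each pair $(i,k)$ occurs in at most one round. By (4) and the law of large numbers, the $m_k$ terms of early rounds contribute to $\|S_t\|_{M_t^{-1}}$ at most

$$
\Big(\sum_i\sum_{k<N}m_k(\bar u_{i,k})^2\Big)^{1/2}\le\sqrt{KD}+o_P(\sqrt K).
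$$

The $\xi_t$ are martingale differences, conditionally sub-Gaussian with $\varsigma^2=1+B^2/\sigma^2$. There are at most $KN$ early rounds. Applying (6) to them, with $A=\lambda I_d$ and $\nu=1/K$, shows that the $\xi_t$ terms contribute $O(\sqrt{d\log K})=o(\sqrt K)$ w.h.p.

### A.2 Late Rounds

Let $S'_t=\sum h_\ell e_\ell-\lambda\theta$ and $M'_t=\lambda I_d+\sum h_\ell h_\ell^\top\preceq M_t$, where both sums are over late rounds $\ell<t$. We bound the probability of

$$
\mathcal A=\Big\{\max_{t\le n}\|S'_t\|_{(M'_t)^{-1}}>2\sqrt{8\varepsilon K}\Big\}.
$$

This event is determined by $\theta$ and the history.

Let $f_t(\cdot\,;\theta)$ be the conditional density of $r_t$ in our filtration. Let $\phi_t(\cdot\,;\theta)$ be the density of $\mathcal N(w_k\bar r_{I_t,t}+\tilde x_{I_t,t}^\top\theta,\,s_k^2)$. For $\vartheta\in\mathbb R^d$, define a law $\mathbb Q_\vartheta$ of $\theta$ and the history as follows. The prior, context rule, and algorithm are unchanged. Early rewards are drawn from $f_t(\cdot\,;\vartheta)$ and late rewards from $\phi_t(\cdot\,;\theta)$.

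**Probability under $\mathbb Q_\vartheta$.** Early rounds now carry no information about $\theta$. A late round reveals $h_t^\top\theta+e_t$ with standard normal $e_t$. So at any bounded stopping time $T$ of the history, the posterior of $\theta$ is Gaussian with precision $M'_T$, and $\|S'_T\|^2_{(M'_T)^{-1}}\sim\chi^2_d$.

Start a new epoch whenever $\det M'_t$ exceeds twice its value at the start of the current epoch. There are at most $Cd\log n$ epochs. In an epoch that starts at $T$,

$$
\|S'_t\|_{(M'_t)^{-1}}\le\|S'_T\|_{(M'_T)^{-1}}+\|S'_t-S'_T\|_{(M'_t)^{-1}} .
$$

The first term exceeds $\sqrt z$ with probability at most $2^{d/2}e^{-z/4}$. By (6) with $A=M'_T$, the second exceeds $\sqrt z$ somewhere in the epoch with probability at most $\sqrt2e^{-z/2}$. Taking $z=8\varepsilon K$ gives $\mathbb Q_\vartheta(\mathcal A)\le e^{-2\varepsilon K+o(K)}$, uniformly in $\vartheta$.

**Change of measure.** We have $\log(d\mathbb P/d\mathbb Q_\vartheta)=\Lambda_1(\vartheta)+\Lambda_2$, where

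$$
\Lambda_1(\vartheta)=\sum_{t\text{ early}}\log\frac{f_t(r_t;\theta)}{f_t(r_t;\vartheta)},\qquad \Lambda_2=\sum_{t\text{ late}}\log\frac{f_t(r_t;\theta)}{\phi_t(r_t;\theta)} .
$$

The conditional mean of each term of $\Lambda_2$ is the non-negative divergence whose expectation defines $\kappa_k$. Hence $\mathbb E\Lambda_2\le K\sum_{k\ge N}\kappa_k\le\varepsilon^2K$. Also $\mathbb Ee^{-\Lambda_2}\le1$, so the negative part of $\Lambda_2$ has mean at most one. By Markov's inequality, $\mathbb P(\Lambda_2>\varepsilon K)\le\varepsilon+o(1)$.

The early factors of arm $i$ multiply to the joint density of its early residuals. The derivative of the logarithm of this density in $u_{i,j}$ is at most $(|u_{i,j}|+B)/\sigma^2$ in absolute value. So w.h.p., for all $\vartheta$ with $\|\vartheta-\theta\|\le K^{-2}$,

$$
|\Lambda_1(\vartheta)|\le\frac1{\sigma^2K^2}\sum_i\sum_{j\le N}(|u_{i,j}|+B+1)\le1 .
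$$

Let $\Theta$ be a $K^{-2}$-net of the ball of radius $K$, of size at most $(3K^3)^d=e^{o(K)}$. W.h.p., $\theta$ lies in this ball. Therefore,

$$
\mathbb P(\mathcal A)\le\varepsilon+o(1)+e^{\varepsilon K+1}\sum_{\vartheta\in\Theta}\mathbb Q_\vartheta(\mathcal A)=\varepsilon+o(1).
$$

We add the early and late contributions. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## B Proof of Theorem 3

The algorithm first pulls almost every arm once. It then returns to the arms with the highest first rewards, whose effects it overestimates. The small change in context coincides with these pulls and is blamed for their low rewards.

We take $c_0\le1$ and work on the event from Section 6.2.

### B.1 Approximating the Indices

Since $\mathbb E(y_{i,k}-v_i)^4\le C/(k+1)^2$, w.h.p.

$$
W=\sum_i\sum_{k\ge0}(y_{i,k}-v_i)^4\le CK .
$$

We have $s_ke_t=\epsilon_t+v_{I_t}-y_{I_t,k}$ and $T\le2K$. So by Cauchy–Schwarz, w.h.p.

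$$
\sum_{t\le T}e_t^2\le C\sum_{t\le T}\epsilon_t^2+C\sqrt{TW}\le CK . \tag{11}
$$

For $t\le T$, all $|\tilde x_{i,t}|\le K^{-1/2}$. Hence (1) and (11) give $|\hat\theta_t-\theta|\le C\sqrt K$. Also $0\le\tau_{i,t}-\sqrt{p_{n_{i,t}}}\le(\lambda K)^{-1/2}$. By (2), w.h.p., for all $i$ and $t\le T$,

$$
|U_{i,t}-y_{i,k}-\sqrt{p_k}\,z_{i,t}|\le C_1,\qquad k=n_{i,t}, \tag{12}
$$

where $C_1$ does not depend on $\beta$ or $c_0$. For RoLinUCB, $z_{i,t}=\alpha$. For RoLinTS, the $z_{i,t}$ are independent standard normal variables. They equal $\zeta_{i,t}$ under separate sampling and $\zeta'_{i,t}$ under joint sampling, where the shared perturbation is $o_P(1)$ uniformly over $t\le T$.

### B.2 Order of the Pulls

Set

$$
C_2=2C_1+2\sigma_0,\qquad y_*=B+1+C_2,\qquad \beta=\mathbb P(y_{i,1}\ge y_*)/3>0.
$$

Let $z_*=\alpha$ for RoLinUCB and $z_*=\sqrt{2\log K}$ for RoLinTS. In both cases $z_*\to\infty$.

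For $t\le K$, let $j=0$ and $J_t$ be the set of unpulled arms. For $K<t\le T$, let $j=1$ and $J_t$ be the set of arms with exactly one pull and $y_{i,1}\ge y_*$. Call a round with $|J_t|\ge K/\log K$ *regular* if

$$
\max_iz_{i,t}\le z_*+1\qquad\text{and}\qquad\max_{i\in J_t}z_{i,t}\ge z_*-1 .
$$

By Gaussian tail bounds, such a round fails to be regular with conditional probability $o(1)$. So only $o_P(K)$ of them fail.

In a regular round, suppose that the pulled arm has $k$ earlier pulls. Comparing it with $J_t$ through (12) gives

$$
y_{I_t,k}\ge jy_*+z_*(\sqrt{p_j}-\sqrt{p_k})-C_2 . \tag{13}
$$

If $k>j$, then $y_{I_t,k}-v_{I_t}\ge cz_*$ for large $K$. This happens in at most $W/(cz_*)^4=o(K)$ rounds.

For $t\le K-K/\log K$, we have $|J_t|\ge K/\log K$. So all but $o_P(K)$ of the first $K$ pulls are first pulls, and all but $o_P(K)$ arms have exactly one pull after round $K$. Thus $|J_{K+1}|\ge(3\beta-o_P(1))K$. Each round removes at most one arm from this set, so w.h.p. $|J_t|\ge\beta K$ for all $K<t\le T$.

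Call a round in $(K,T]$ *productive* if the pulled arm has exactly one earlier pull, made by round $K$, and $y_{I_t,1}\ge B+1$. By (13) and the above counts, all but $o_P(K)$ rounds in $(K,T]$ are productive.

### B.3 Bias and Its Persistence

The first $K$ rounds have $h_t=0$. A productive round has $h_t=-1/(s_1\sqrt K)$, and so

$$
h_te_t=\frac{y_{I_t,1}-v_{I_t}-\epsilon_t}{s_1^2\sqrt K}\ge\frac{1-\epsilon_t}{s_1^2\sqrt K}.
$$

Productivity is decided before $\epsilon_t$ is drawn, so the noise of these rounds sums to $O_P(\sqrt K)$. By (11) and Cauchy–Schwarz, the remaining rounds contribute $o_P(\sqrt K)$ to $S_{T+1}$. Therefore,

$$
S_{T+1}\ge(\beta/s_1^2-o_P(1))\sqrt K,\qquad M_{T+1}\le C .
$$

Now consider the continuation where only arm 1 is pulled. Let $k_0\le2K$ be its number of pulls by round $T$. If $k_0=0$, all later $h_t$ vanish. Otherwise, the pull that follows $k\ge k_0$ earlier pulls has $|h_t|\le k_0/(\sigma k\sqrt K)$, and these coefficients are determined by round $T$.

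Their squares sum to at most $C$. By Kolmogorov's inequality, the noise changes $S_t$ by $O_P(1)$, uniformly in $t$. By (3), the terms $v_1-y_{1,k}$ change it by at most

$$
C\sum_{k\ge k_0}\frac{k_0}{k\sqrt K}\sqrt{\frac\Gamma k}=O(\sqrt{\log K}).
$$

So w.h.p. $\hat\theta_t\ge\gamma\sqrt K$ throughout the continuation, for some $\gamma>0$ that does not depend on $c_0$.

Choose $c_0$ with $\sqrt{3c_0}\,(2\sigma_0+\lambda^{-1/2})<\gamma$. By Lemma 2 with $N=0$ and $M_0=\lambda$, and induction on $t$, the algorithm follows this continuation. Since $T\le n/2$, the regret bound follows as in Section 6.2. ∎

## C Proof of Theorem 4

**(a)** If $\alpha^2\le c_0K$, we apply Theorem 3. Otherwise, set all contexts to zero. By (3), w.h.p. $U_{i,t}=v_i+(1+o(1))\alpha\sqrt{p_{n_{i,t}}}$, uniformly in $i$ and $t$.

In some round $t$, the pulled arm has $k=\lceil n/K\rceil-1$ earlier pulls. Since $n\le K^2$, we have $\alpha\sqrt{p_k}\ge c$. Comparing the indices in this round gives $p_{n_{i,t}}\le Cp_k$ for every $i$. Thus every arm is pulled at least $cn/K$ times, provided that $n/K$ exceeds a large constant.

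The regret is then at least $(cn/K)\sum_i(\max_jv_j-v_i)$. The average gap converges to the right endpoint of the support of $P_v$, which is positive.

**(b)** Split $e_t=\epsilon_t/s_k+(v_{I_t}-y_{I_t,k})/s_k$ in (1). We bound the first part by (6). We bound the second by (4), (5), and the version of (3) with $\log n$. With probability at least $1-3n^{-2}$, for all $t\le n$,

$$
\|\hat\theta_t-\theta\|_{M_t}\le C\sqrt{d\log n}+C\sqrt K\log n+\sqrt\lambda\,\|\theta\|\le C\sqrt{d+K}\log n .
$$

For $C'$ large enough, (2) shows that the bonus in (9) dominates $|\hat\mu_{i,t}-\mu_{i,t}|$ on this event. The regret is then at most twice the sum of the bonuses of the pulled arms. By (5) and Cauchy–Schwarz, this is at most

$$
C\alpha_v\sqrt{Kn\log n}+C\alpha_\theta\sqrt{dn\log n}\le C\sqrt{d(d+K)n}\,\log^{3/2}n .
$$

Finally, $\mathrm{Reg}(n)\le2n(B+\|\theta\|)$, so by Cauchy–Schwarz the failure event contributes at most $C\sqrt d$ to $R(n)$. ∎
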